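\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimal Continuous Message Passing for\\ Additive Models with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive models with overlapping groups make Bayesian optimization (BO) feasible in high dimensions, because a sum of low-dimensional functions can be maximized by message passing. On a continuous domain this is done by discretization, which takes time of order $\eps^{-d/2}$ for accuracy $\eps$ and cliques of $d$ variables. Rolland {\em et al.}~(2018) asked for a better method. In this paper, we show that for smooth functions the cost is set by the size $s$ of the {\em overlaps} between cliques. We give an algorithm with running time $\eps^{-s/2+o(1)}$, and prove that this exponent is optimal for every $s$ under the Strong Exponential Time Hypothesis. The main ingredient is a fast max-plus transform that computes a message in time nearly linear in its size, for an arbitrary smooth interaction in any fixed dimension. As a consequence, we determine the trade-off between regret and computation for the squared exponential kernel: for $\alpha\le 1/2$, regret $T^{1-\alpha}$ costs total time $T^{\max\{1,\alpha s/2\}\pm o(1)}$.
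\end{abstract}

\section{Introduction}

Bayesian optimization (BO) seeks the maximum of an expensive function by repeatedly maximizing a surrogate fitted to noisy samples. In high dimensions, both the fitting and the maximization need structure. A widely used assumption is that the function is a sum of terms, each involving a few variables. When these groups of variables are disjoint, each term can be maximized separately \cite{KSP}. Rolland {\em et al.}~\cite{RSBC} allowed the groups to overlap, and maximized the sum by passing messages along a junction tree.

Their algorithm is designed for finite domains, and their paper ends by asking for a form of message passing that improves on discretization when the variables are continuous. The obstacle is that smoothness does not survive maximization. A single smooth term can be maximized very cheaply, but a message has kinks, and these accumulate along the tree. We determine how much of the benefit of smoothness can be kept, and thereby the computational price of letting groups overlap.

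\subsection{Related Work}

Additive BO with overlapping groups was developed in \cite{RSBC,Hoang}, and a zooming heuristic for continuous variables on trees was proposed in \cite{Han}. Efficient no-regret algorithms are known for disjoint groups \cite{MK}, and for finite domains and bounded treewidth \cite{AKS}.

For smooth terms and cliques of size $d$, the best general bound that we know of is the one given by discretization, namely $\eps^{-d/2}$ ({\em cf.}, Section~\ref{sec:model}). Bienstock and Mu\~noz \cite{BM} obtained the exponent $d$ in the presence of polynomial constraints, and showed that time polynomial in $\log(1/\eps)$ is impossible unless P${}={}$NP. Del Pia and Khajavirad \cite{DK} recently showed that quadratics on forests can be optimized exactly in polynomial time, whereas quartics are strongly NP-hard already on a path. These hardness results do not identify the exponent of $1/\eps$.

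Messages can be computed in near-linear time for special interactions, such as inner products and squared distances \cite{Lucet,FH}. The same holds for algebraic interactions between two scalar variables, by computing an upper envelope, but exact envelopes can be polynomially larger in higher dimensions \cite{SA}. Near-optimal data structures for a single convex body are given in \cite{AFM}.

We borrow three ideas. The first is to write a semiconvex function as a maximum of paraboloids, as in Lasry--Lions regularization \cite{LL} and max-plus methods for control \cite{FM,AGL}. The second is to trade resolution in the input against resolution in the output, as fast algorithms for {\em linear} transforms do \cite{Brady,CDY}. The third is the smooth parametrization of semialgebraic sets due to Yomdin and Gromov \cite{Yomdin,Gromov}, in the form proved by Binyamini and Novikov \cite{BN}.

\subsection{Contributions}

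Our results are the following:
\begin{itemize}
\item We give a message passing algorithm for continuous domains whose running time is $\eps^{-s/2+o(1)}$, where $s$ is the largest number of variables that a clique shares with its children (Theorem~\ref{thm:main}).
\item We obtain it from a near-linear time max-plus transform, which needs no convexity, separability or non-degeneracy of the interaction (Theorem~\ref{thm:transform}).
\item We prove matching conditional lower bounds (Theorem~\ref{thm:lower}). The resulting exponents are listed in Table~\ref{tab}.
\item We determine the computation needed for each regret rate with the squared exponential kernel (Theorem~\ref{thm:regret}). Under the Strong Exponential Time Hypothesis, regret $\widetilde O(\sqrt T)$ is attainable with $T^{o(1)}$ amortized time per round if and only if $s\le4$.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
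Structure & Discretization & Optimal\\ \hline
Chain of groups of size $d$ with overlaps of size $s<d$ & $d/2$ & $s/2$\\
Dependency graph is a tree & $1$ & $1/2$\\
Pathwidth $w\ge1$ & $(w+1)/2$ & $w/2$\\
Treewidth $w\ge3$ & $(w+1)/2$ & $(w+1)/2$
\end{tabular}
\caption{Exponent of $1/\eps$ in the time needed to maximize a smooth additive function. Optimality is under the hypotheses of Section~\ref{sec:lower}.}
\label{tab}
\end{table}

\section{Additive Model on a Continuous Domain}\label{sec:model}

{\bf Additive structure:} We are given a rooted junction tree with $M$ nodes. Each node $C$ carries a set of at most $d$ variables, also denoted by $C$, and the nodes containing any one variable form a non-empty connected subtree. The objective is
\[
f(x)=\sum_C f_C(x_C),\qquad x\in[0,1]^D .
\]
We seek an {\em $\eps$-maximizer}, i.e., a point $\hat x$ with $f(\hat x)\ge\max f-\eps$. We write $\|f_C\|_{C^r}\le B$ if the derivatives of $f_C$ of orders $0,\dots,r$ are continuous and have operator norm at most $B$. The Euclidean norm is $|\cdot|$.

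{\bf Overlap width:} Let $I_C$ be the set of variables that $C$ shares with at least one child. Let $O_C$ be the set that it shares with its parent, which is empty at the root. The {\em overlap width} is $\max_C|I_C|$, and $s\ge1$ denotes an upper bound on it. Since $O_C$ lies in the set $I$ of the parent, we also have $|O_C|\le s$.

For a chain of groups, the overlap width is the largest overlap between consecutive groups. In particular, pathwidth $w$ gives $s=w$. A tree-shaped dependency graph gives $s=1$, using one node per edge and one for the root variable. This covers the star and the chain in the experiments of \cite{RSBC}. Treewidth $w$ gives $s=w+1$.

{\bf Messages:} The exact messages $m_C$ and their sums $S_C$ are defined by
\begin{equation}\label{eq:msg}
S_C(x_{I_C})=\sum_{C'\text{ child of }C}m_{C'}(x_{O_{C'}}),\qquad
m_C(y)=\max_{x\in[0,1]^C:\ x_{O_C}=y}\big[f_C(x)+S_C(x_{I_C})\big].
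\end{equation}
The message of the root equals $\max f$. Rounding the variables independently and without bias to a grid of spacing $h$ loses $O(MBh^2)$ in expectation. Evaluating \eqref{eq:msg} on a grid therefore takes about $(MB/\eps)^{d/2}$ operations per node.

{\bf Model of computation:} We count bit operations on a random access machine. Each $f_C$ is given by an oracle that returns $p$ bits of its value at a rational point, in time polynomial in $p$ and the length of the point. The parameters $d,s,r$ and the slack $\gamma$ below are fixed, and implied constants may depend on them. An exponent $a+o(1)$ means that the exponent $a+\gamma$ is attained for every fixed $\gamma>0$.

\section{Continuous Message Passing}

\subsection{Description of algorithm}

\begin{theorem}\label{thm:main}
Fix $1\le s\le d$, $r\ge2$ and $\gamma>0$. Let $B\ge1$ and $0<\eps\le1/2$, and suppose that $\|f_C\|_{C^r}\le B$ for all $C$. Then an $\eps$-maximizer can be found deterministically in time
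\[
O\Big(M\,\big(M^5B/\eps\big)^{s/2+d/r+\gamma}\Big).
\]
\end{theorem}

For infinitely differentiable terms we may take $r$ as large as we like, and the exponent becomes $s/2+o(1)$.

{\bf Representation of messages:} A function $\varphi$ on a convex set is {\em $\lambda$-semiconvex} if $\varphi+\frac\lambda2|\cdot|^2$ is convex. We call it {\em $\lambda$-regular} if it is also $\lambda$-Lipschitz. Both properties are preserved by suprema. Hence $S_C$ is $n_CB$-regular, where $n_C$ is the number of nodes in the subtree of $C$. Set $\Lambda_C=(3n_C-1)B$, and define the envelope
\[
g_C(u)=\min_{x\in[0,1]^{I_C}}\Big[S_C(x)+\tfrac{\Lambda_C}2|x-u|^2\Big].
\]
This function has a Lipschitz gradient and determines $S_C$ (Lemma~\ref{lem:env}). As a result, $m_C=\mathcal T_Cg_C$, where
\begin{equation}\label{eq:T}
(\mathcal T_Cg)(y)=\max_{u\in[-1,2]^{I_C}}\ \max_{x\in[0,1]^C:\ x_{O_C}=y}
\Big[g(u)-\tfrac{\Lambda_C}2|x_{I_C}-u|^2+f_C(x)\Big].
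\end{equation}

{\bf Full algorithm:} Algorithm~\ref{alg} stores each envelope on a grid with about $\eps^{-s/2}$ points. This is the natural size of a message, since describing a general convex Lipschitz function of $s$ variables takes that many bits \cite{Bron}. The difficulty is to carry out line~\ref{line:T} in comparable time. All proofs are in the supplementary material.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE Choose an integer $1/h\ge2$ such that $\delta=MBh^2$ is of order $\eps/M^2$, with a small enough constant.
\FOR{each node $C$, children first}
\STATE Let $\tilde S_C$ be the sum of the functions $\tilde m_{C'}$ over the children of $C$.
\STATE For each $v\in(h\Z\cap[-2,3])^{I_C}$, compute $\hat g_C(v)$ within $\delta$ of $\min_x[\tilde S_C(x)+\frac{\Lambda_C}2|x-v|^2]$.\label{line:env}
\STATE Let $\tilde g_C$ be the tensor-product cubic spline with B-spline coefficients $\hat g_C(v)$.
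\STATE Build a data structure for evaluating $\tilde m_C=\mathcal T_C\tilde g_C$ ({\em cf.}, Section~\ref{sec:transform}).\label{line:T}
\ENDFOR
\FOR{each node $C$, parents first}
\STATE Fix $\hat x_{C\setminus O_C}$ by solving \eqref{eq:T} within $O(\delta)$, with $y=\hat x_{O_C}$, $g=\hat g_C$, and $u$ on the grid.\label{line:back}
\ENDFOR
\end{algorithmic}
\caption{Continuous message passing}\label{alg}
\end{algorithm}

\subsection{Computing a message}\label{sec:transform}

After cutting the domain into a small number of cells, we may treat $f_C$ as a polynomial. The following theorem then applies. In it, {\em polylog} means polynomial in $\log(1/\delta)$, and all rational inputs have polylog length.

\begin{theorem}[Fast max-plus transform]\label{thm:transform}
Fix $s,d$, a degree bound and $\gamma>0$. Let $g$ be a $C^2$ function with $\|\nabla^2g\|\le1$ on $[0,1]^s$, whose values and gradients at rational points are rational and computable in polylog time. Let $q$ be any polynomial with rational coefficients that obeys the degree bound, and set
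\[
H(y)=\max_{u\in[0,1]^s,\ z\in[0,1]^d}\big[g(u)+q(u,z,y)\big],\qquad y\in[0,1]^s.
\]
For $0<\delta\le1/2$, one can build in time $O(\delta^{-s/2-\gamma})$ a data structure that returns $H(y)$ within $\delta$, at any rational $y$, in polylog time.
\end{theorem}

{\bf Idea of the proof:} Restrict $u$ to a cube $A$ of side $a$, and call the resulting maximum $H_A$. It is the maximum of the corresponding functions for the subcubes of $A$, so we can tabulate these functions from small cubes to large ones. There are $a^{-s}$ cubes of side $a$, so we can afford only $(a/\sqrt\delta)^s$ entries for each. That would suffice if $H_A$ were $O(a^2)$-regular, which it is not.

On $A$, however, $g$ is within $O(a^2)$ of a tangent plane. With $g$ replaced by that plane, the maximum is a problem of constant size that can be solved on demand. Only the correction has to be stored. It is small but may vary abruptly with $y$, and the next lemma removes this variation by a change of coordinates.

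\begin{lemma}\label{lem:key}
Fix $n,s$ and a degree bound. There are constants $J_0,\lambda_0$ with the following property. For every real polynomial $q(w,y)$ on $[0,1]^n\times[0,1]^s$ that obeys the degree bound, there are maps $\psi_1,\dots,\psi_{J_0}:(0,1)^s\to[0,1]^s$ whose images cover $[0,1]^s$, such that for every $G$ with $\|G\|_{C^2}\le1$, the function
\[
E(y)=\max_w\big[G(w)+q(w,y)\big]-\max_w q(w,y)
\]
has $\lambda_0$-regular compositions $E\circ\psi_j$. Moreover, the relation $\psi_j(t)=y$ is semialgebraic over $\Q$, jointly in $t$, $y$ and the coefficients of $q$.
\end{lemma}

The constants do not depend on the size of the coefficients of $q$. This allows us to apply the lemma after magnifying the problem by $a^{-2}$.

\subsection{Maximizing the acquisition function}

The acquisition function of \cite{RSBC} is $\sum_j(\mu^{(j)}+\beta^{1/2}\sigma^{(j)})$, where $\mu^{(j)}$ and $\sigma^{(j)}$ are the posterior mean and standard deviation of the $j$-th term. Consider squared exponential kernels with fixed lengthscales and with variances $a_j$ summing to one. Suppose that there are $t$ observations $y_i$ with noise variance $\eta^2$.

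In feature space the posterior precision is at most $1+t/\eta^2$ times the identity, so $(\sigma^{(j)})^2\ge a_j/(1+t/\eta^2)$. The inverse of the regularized kernel matrix has norm at most $\eta^{-2}$. By the chain rule, for each fixed $r$ the terms of the acquisition function have $C^r$ norms polynomial in $t$, $1/\eta$, $\beta$, $\max_i|y_i|$ and $\max_j1/a_j$. Theorem~\ref{thm:main} therefore finds an $\eps$-maximizer in time $\eps^{-s/2-\gamma}$ times a polynomial in these quantities and the input length.

\section{Lower Bounds}\label{sec:lower}

We use two standard hypotheses, both for randomized algorithms with bounded error. The {\em Strong Exponential Time Hypothesis} (SETH) says that for every $\gamma>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$. The {\em Max-3-SAT hypothesis} says that Max-3-SAT cannot be solved in such a time for any $\gamma>0$ (see, e.g., \cite{LVW}).

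\begin{theorem}\label{thm:lower}
Let $\gamma>0$, and let the terms $f_C$ be explicitly given polynomials of degree at most four with bounded coefficients.
\begin{enumerate}
\item[(i)] Under SETH, for every $s\ge1$, no algorithm finds an $\eps$-maximizer in time $\poly(M)\,\eps^{-s/2+\gamma}$. This holds even if the junction tree is a path and $d=s+1$.
\item[(ii)] Under the Max-3-SAT hypothesis, for every $d\ge4$, no algorithm finds an $\eps$-maximizer in time $\poly(M)\,\eps^{-d/2+\gamma}$ on all junction trees with nodes of size at most $d$. This holds even if adjacent nodes share at most three variables.
\end{enumerate}
\end{theorem}

Part (ii) explains why the overlap width counts the variables shared with all children together. Theorem~\ref{thm:main} would fail if $s$ were replaced by the size of the largest single separator.

\section{Regret and Running Time}

We now return to unknown functions. Fix $1\le s<d$ and a rational lengthscale $\ell>0$. Suppose that each $f_C$ lies in the unit ball of the reproducing kernel Hilbert space (RKHS) of $\exp(-|x-x'|^2/2\ell^2)$. The learner knows the junction tree and the horizon $T$. In round $t$ it picks $x_t$ and observes $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. Its regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

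Let $\kappa(\alpha)$ be the infimum of all $\kappa$ for which some learner guarantees
\[
\mathbb E R_T\le\poly(M,\log T)\,T^{1-\alpha}\quad\text{in total time}\quad\poly(M)\,T^{\kappa}.
\]
Values $\alpha>1/2$ are statistically impossible \cite{SBC}.

\begin{theorem}\label{thm:regret}
For $0<\alpha\le1/2$, we have $\kappa(\alpha)\le\max\{1,\alpha s/2\}$. Under SETH, equality holds.
\end{theorem}

Overlap thus leaves the best possible regret exponent at $1/2$, but changes what can be reached on a given budget. For $s>4$, a learner restricted to nearly linear total time has optimal regret exponent $1-2/s$.

\section{Conclusion}

We showed that smooth additive functions can be maximized at a cost determined by the overlaps between their groups, and that the exponent $s/2$ is optimal under SETH. This answers the question on continuous message passing in \cite{RSBC} as far as the worst-case dependence on the accuracy is concerned, and yields the exact trade-off between regret and running time.

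The results are asymptotic and assume a known junction tree. The constants in Lemma~\ref{lem:key} come from real algebraic geometry and may be very large, so a practical version of the transform is a natural next goal. We have not optimized the dependence on $M$ or the term $d/r$. For treewidth two, our bounds place the exponent between $1$ and $3/2$, and its value remains open.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Storing semiconvex functions}

We begin with three elementary lemmas, in which the dimension $k$ is fixed. The first is classical \cite{LL}, and the third is a simple substitute for the data structure of \cite{AFM}.

\begin{lemma}\label{lem:env}
Let $\varphi$ be $\lambda$-regular on $[0,1]^k$, and let $\Lambda\ge2\lambda$. For $u\in\R^k$, set $g(u)=\min_x[\varphi(x)+\frac\Lambda2|x-u|^2]$. Then $g-\frac\Lambda2|\cdot|^2$ is concave, $g$ is differentiable, and
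\begin{gather}
|g(u')-g(u)-\nabla g(u)\cdot(u'-u)|\le\tfrac\Lambda2|u'-u|^2,\label{eq:taylor}\\
\varphi(x)=\max_{u\in\R^k}\big[g(u)-\tfrac\Lambda2|x-u|^2\big]=\max_{u\in[-1,2]^k}\big[g(u)-\tfrac\Lambda2|x-u|^2\big].\label{eq:invert}
\end{gather}
\end{lemma}

\begin{proof}
The function $g-\frac\Lambda2|\cdot|^2$ is a minimum of affine functions, and hence concave. On the other hand,
\[
g(u)+\tfrac\Lambda2|u|^2=\min_x\Big[\varphi(x)+\tfrac\Lambda4|x|^2+\Lambda\big|\tfrac x2-u\big|^2\Big]
\]
is a partial minimum of a jointly convex function, and hence convex. So at every point, $g$ is touched from above and from below by paraboloids with Hessians $\pm\Lambda I$. Their gradients at that point must agree, which gives \eqref{eq:taylor}.

By definition, $g(u)-\frac\Lambda2|x-u|^2\le\varphi(x)$ for all $u$. If $x$ is interior, there is a $p$ with $|p|\le\lambda$ and $\varphi(x')\ge\varphi(x)+p\cdot(x'-x)-\frac\lambda2|x'-x|^2$ for all $x'$. For $u=x+p/\Lambda\in[-1,2]^k$, the minimum defining $g(u)$ is then attained at $x$, so equality holds. Boundary points follow by continuity.
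\end{proof}

\begin{lemma}\label{lem:min}
Let $\varphi$ be convex and $\lambda$-Lipschitz on a cube of bounded side in $\R^k$, and suppose that it can be evaluated within $\eta$. Put $L=\log(2+\lambda/\eta)$. Then $\min\varphi$ can be computed within $O(\eta L^k)$ from $O(L^k)$ evaluations.
\end{lemma}

\begin{proof}
For $k=1$, evaluate $\varphi$ at the trisection points $x_1<x_2$ of the current interval. By symmetry, assume that the reported value at $x_1$ is at most that at $x_2$, and discard the part to the right of $x_2$. Since $\varphi(x_2)-\varphi(x_1)\ge-2\eta$, convexity gives $\varphi\ge\varphi(x_2)-2\eta$ on the discarded part. The minimum over the current interval therefore rises by at most $2\eta$. After $O(L)$ steps the interval has length at most $\eta/\lambda$, and one more evaluation suffices.

For $k>1$, apply this to the minimum over the last $k-1$ coordinates. That function is convex and $\lambda$-Lipschitz, and is evaluated by induction.
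\end{proof}

\begin{lemma}\label{lem:table}
Let $\varphi$ be $\lambda$-regular on $[0,1]^k$ for a constant $\lambda$, and suppose that it can be evaluated within $\eta$. Put $L=\log(2+1/\eta)$. From $O((1+\eta^{-k/2})L^k)$ evaluations, one can build a table that gives any value $\varphi(x)$ within $O(\eta L^{2k})$. A query takes $O(L^k)$ arithmetic operations and makes no further evaluations.
\end{lemma}

\begin{proof}
Let $g$ be as in Lemma~\ref{lem:env}, with $\Lambda=2\lambda$. Each value of $g$ is a convex minimum. Using Lemma~\ref{lem:min}, store $g$ within $O(\eta L^k)$ on the grid of spacing $1/\lceil\eta^{-1/2}\rceil$ in $[-1,2]^k$. Multilinear interpolation has non-negative weights and reproduces affine functions. By \eqref{eq:taylor}, it gives $g$ within $O(\eta L^k)$ on all of $[-1,2]^k$. The objective in \eqref{eq:invert} is concave and $O(1)$-Lipschitz on this cube, so a second use of Lemma~\ref{lem:min} recovers $\varphi(x)$.
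\end{proof}

\section{Derivation of the fast transform}

\subsection{Smooth parametrization}

A {\em basic cell} is a product of copies of $(0,1)$ and $\{0\}$. A continuous map from a basic cell in $\R^n$ to $\R^n$ is {\em cellular} if its $i$-th coordinate depends only on the first $i$ arguments and is strictly increasing in the $i$-th. The first $k$ coordinates of a cellular map therefore form an injective function of the first $k$ arguments. We use the following published result.

\medskip
\noindent{\bf Cellular Yomdin--Gromov theorem \cite{BN}.} {\em Let $X\subseteq(0,1)^n$ and $\sigma:X\to(0,1)^m$ be semialgebraic. Then $X$ is the union of the images of finitely many semialgebraic cellular maps $\Phi$ such that $\Phi$ and $\sigma\circ\Phi$ are $C^2$, with all partial derivatives up to order two bounded by an absolute constant. This holds over every real closed field.}
\medskip

By rescaling, $(0,1)$ can be replaced by any fixed bounded interval in the hypotheses. We also use the standard consequence that the theorem is uniform in families. Suppose that $(X,\sigma)$ ranges over a semialgebraic family defined over $\Q$. Then the number of maps is bounded, and the maps can be taken from finitely many semialgebraic families defined over $\Q$. Indeed, it is a first-order statement that given formulas define such maps for some values of their parameters. The compactness theorem shows that finitely many formulas suffice, and definable choice selects the parameters.

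\subsection{Proof of Lemma~\ref{lem:key}}

{\bf Reduction to a bounded set.} Put $Q(y)=\max_wq(w,y)$ and
\[
X=\big\{(y,w,\theta)\in[0,1]^s\times[0,1]^n\times[0,2]:\ \theta=Q(y)-q(w,y)\big\}.
\]
A maximizer $w$ of $q(\cdot,y)$ has $\theta=0$ and $G(w)-\theta\ge-1$. Any $w$ with $Q(y)-q(w,y)>2$ does worse. Hence
\begin{equation}\label{eq:E}
E(y)=\max\{G(w)-\theta:\ (y,w,\theta)\in X\}.
\end{equation}
As $q$ varies, the sets $X$ form a semialgebraic family over $\Q$ inside a fixed box.

{\bf First parametrization.} Apply the theorem to $X$, with the coordinates of $y$ listed first. This gives boundedly many maps with bounded $C^2$ norms, of the form
\[
(t',\tau)\mapsto\big(\phi_i(t'),\,w_i(t',\tau),\,\theta_i(t',\tau)\big),\qquad (t',\tau)\in K_i\times K_i',
\]
where $K_i,K_i'$ are basic cells and $\phi_i$ is injective. The sets $Y_i=\phi_i(K_i)$ cover $[0,1]^s$, because every fiber of $X$ is non-empty. The fiber over $y$ consists exactly of the points $(w_i,\theta_i)(\phi_i^{-1}(y),\tau)$ with $y\in Y_i$ and $\tau\in K_i'$.

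{\bf Second parametrization.} For each non-empty set $P$ of indices, let $Y_P$ be the set of those $y$ for which $\{i:y\in Y_i\}=P$. These sets partition $[0,1]^s$. Apply the theorem to $Y_P$ and the bounded map $\sigma=(\phi_i^{-1})_{i\in P}$. We get boundedly many maps $\psi$ covering $Y_P$, such that $\rho_i=\phi_i^{-1}\circ\psi$ has bounded $C^2$ norm for every $i\in P$. By adding dummy arguments, we may assume that the domain of $\psi$ is $(0,1)^s$. Now \eqref{eq:E} reads
\[
E(\psi(t))=\sup_{i\in P,\ \tau\in K_i'}\Big[G\big(w_i(\rho_i(t),\tau)\big)-\theta_i(\rho_i(t),\tau)\Big].
\]
The index set of this supremum does not depend on $t$. By the chain rule, each bracket has gradient and Hessian in $t$ bounded by a constant $\lambda_0$. Each bracket is thus $\lambda_0$-regular, and so is the supremum.

The maps $\psi$ were chosen without reference to $G$. Uniformity in families gives the last claim of the lemma, where we repeat maps if necessary to make their number constant. \qed

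\subsection{Proof of Theorem~\ref{thm:transform}}

{\bf Algebraic subroutines.} Let $q$ have rational coefficients. The following tasks can be carried out to $p$ bits, in time polynomial in $p$ and the input length:
\begin{enumerate}
\item[(a)] given $y$, approximate $\max_wq(w,y)$ and a point attaining it;
\item[(b)] given $j$ and $t$, approximate $\psi_j(t)$;
\item[(c)] given $y$, find $j$ and approximate some $t$ with $\psi_j(t)=y$.
\end{enumerate}
In each case, the statement that a solution lies in a given box is a fixed first-order formula in the input and the corners of the box. By the Tarski--Seidenberg theorem, it is equivalent to a fixed Boolean combination of polynomial inequalities over $\Q$. Bisection then solves the task.

{\bf Hierarchy of cubes.} Fix an integer $J\ge s/\gamma$, and let $b\ge2$ be an integer chosen below. For $i=0,\dots,J$, level $i$ divides $[0,1]^s$ into closed cubes of side $b^{-i}$. For such a cube $A$, define $H_A$ as $H$ with $u$ restricted to $A$. For $i<J$, we have
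\begin{equation}\label{eq:rec}
H_A=\max\{H_{A'}:\ A'\subseteq A\text{ of level }i+1\}.
\end{equation}
Let $A=u_A+a[0,1]^s$, and let $\ell_A$ be the tangent plane of $g$ at $u_A$. For $w=(v,z)\in[0,1]^{s+d}$, put
\[
G_A(w)=\frac{(g-\ell_A)(u_A+av)}{sa^2},\qquad
q_A(w,y)=\frac{\ell_A(u_A+av)+q(u_A+av,z,y)}{sa^2}.
\]
Taylor's theorem gives $\|G_A\|_{C^2}\le1$. The polynomial $q_A$ has bounded degree, and its coefficients are rationals of polylog length. Let $Q_A(y)=\max_wq_A(w,y)$, and let $E_A$ and $\psi_{A,j}$ be given by Lemma~\ref{lem:key}. Then
\begin{equation}\label{eq:split}
H_A=sa^2\,(Q_A+E_A).
\end{equation}
Each $E_A\circ\psi_{A,j}$ extends by continuity to a $\lambda_0$-regular function on $[0,1]^s$.

{\bf Building the tables.} We work from level $J$ to level $0$. At level $i$, we make every $H_A$ computable within some $\delta_i\ge b^{-2J}$ in polylog time. At level $J$, we use $|E_A|\le1$ and compute $Q_A$ by (a). This gives $\delta_J=2sb^{-2J}$ without any table.

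Let $A$ have level $i<J$, so that $a=b^{-i}$, and put $\eta=2\delta_{i+1}/a^2$. We can evaluate $E_A\circ\psi_{A,j}$ within $\eta$ as follows. If the argument $t$ is on the boundary, first move it slightly inside. Use (b) to find a rational $y\in[0,1]^s$ close to $\psi_{A,j}(t)$. Polylog many bits suffice, since the Lipschitz constant of $E_A$ is at most twice that of $q_A$. Then obtain $E_A(y)$ from \eqref{eq:rec}, \eqref{eq:split} and (a). This takes $b^s$ queries at level $i+1$.

With this evaluation procedure, build the table of Lemma~\ref{lem:table} for each $E_A\circ\psi_{A,j}$. Since $\eta\ge b^{-2(J-i)}$, this needs $O(b^{s(J-i)}\log^sb)$ evaluations.

To answer a query for $H_A(y)$, find $j$ and an approximation of $t$ by (c), read $E_A(\psi_{A,j}(t))$ from the table, and apply \eqref{eq:split}. The approximation of $t$ is harmless because $E_A\circ\psi_{A,j}$ is $\lambda_0$-Lipschitz. The query does not consult other levels, so it takes polylog time. Its error is $\delta_i=O(\delta_{i+1}\log^{2s}b)$.

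{\bf Accuracy and running time.} Since $J$ is constant, $\delta_0=O(b^{-2J}\log^{2sJ}b)$. Thus $\delta_0\le\delta$ for some $b$ within a polylog factor of $\delta^{-1/(2J)}$. Up to polylog factors, level $i$ costs
\[
b^{si}\cdot b^{s(J-i)}\cdot b^s=b^{sJ+s}.
\]
The total time is therefore $\delta^{-s/2-s/(2J)}$ times a polylog factor, which is $O(\delta^{-s/2-\gamma})$. \qed

\section{Analysis of the algorithm}

In this section, we prove Theorem~\ref{thm:main}. Since $\Lambda_C\ge2n_CB$, Lemma~\ref{lem:env} applies to $S_C$, and substituting \eqref{eq:invert} into \eqref{eq:msg} gives $m_C=\mathcal T_Cg_C$. Note also that $\Lambda_Ch^2\le3\delta$.

The tree may be deep, so errors must add from node to node, whereas Lemma~\ref{lem:min} multiplies them. We avoid this by applying that lemma only to functions that are exactly convex, whatever errors were made earlier.

{\bf Propagation of errors.} We claim that $\|\tilde m_C-m_C\|_\infty\le c\,n_C\delta$ for a constant $c$. Assume this for the children of $C$, and put $e=c(n_C-1)\delta$. Then $\|\tilde S_C-S_C\|_\infty\le e$, and so $|\hat g_C-g_C|\le e+\delta$ on the grid.

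Write $\tilde g_C=\sum_v\hat g_C(v)N_v$, where $N_v$ is the tensor-product cubic B-spline centered at $v$. The functions $N_v$ are non-negative and $C^2$, with second derivatives $O(h^{-2})$. Each is supported within $\ell_\infty$ distance $2h$ of its center. On $[-1,2]^{I_C}$ they sum to one and reproduce affine functions. Fix $u$ in this cube, and let $\ell_u$ be the tangent plane of $g_C$ at $u$. Then
\[
\tilde g_C-\ell_u=\sum_v\big(\hat g_C(v)-\ell_u(v)\big)N_v .
\]
Only $O(1)$ terms contribute at $u$. By \eqref{eq:taylor}, their coefficients are at most $e+c'\delta$ in absolute value, where $c'$ depends only on $s$. Taking $c=c'$, we obtain
\begin{equation}\label{eq:spline}
|\tilde g_C(u)-g_C(u)|\le c\,n_C\delta,\qquad \|\nabla^2\tilde g_C(u)\|=O(M\delta/h^2)=O(M^2B).
\end{equation}
The operator $\mathcal T_C$ does not increase distances in the supremum norm, so the claim follows.

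{\bf Implementation of line~\ref{line:T}.} Let $L=\log(2MB/\eps)$ and $\delta'=c''\delta/(ML^s)$, where $c''$ is a small constant. We evaluate $\tilde m_C$ within $\delta'$.

Cut $[0,1]^C$ into $O((B/\delta')^{d/r})$ dyadic cells whose side is a small constant times $(\delta'/B)^{1/r}$. On each cell, interpolate rounded values of $f_C$ on an equispaced tensor grid with $r$ points per axis. This gives a rational polynomial of degree at most $d(r-1)$ within $\delta'/2$ of $f_C$.

Restrict $x$ in \eqref{eq:T} to one cell, and replace $f_C$ by this polynomial. Rescale all variables to $[0,1]$, add dummy variables if needed, and divide by the Hessian bound $O(M^2B)$ from \eqref{eq:spline}. The result has the form in Theorem~\ref{thm:transform}, with $z=x_{C\setminus O_C}$. Apply that theorem with slack $\gamma/2$ and with accuracy a small constant times $\delta'/(M^2B)$. To evaluate $\tilde m_C(y)$, take the largest answer over the cells compatible with $y$.

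{\bf Implementation of line~\ref{line:env}.} For fixed $u$ and $x_{C\setminus O_C}$, the bracket in \eqref{eq:T} is $(\Lambda_C+B)$-semiconvex and $O(\Lambda_C)$-Lipschitz in $y$, regardless of $g$. The same is then true of $\tilde m_C$. Summing over the children of $C$, we see that $\tilde S_C$ is semiconvex with constant
\[
\sum_{C'}(\Lambda_{C'}+B)=3(n_C-1)B\le\Lambda_C .
\]
The objective in line~\ref{line:env} is therefore convex and $O(MB)$-Lipschitz, and it can be evaluated within $M\delta'$. For small enough $c''$, Lemma~\ref{lem:min} gives its minimum within $\delta$ from $O(L^s)$ evaluations.

{\bf Recovering the maximizer.} In line~\ref{line:back}, scan all grid points $u\in[-1,2]^{I_C}$ and all cells compatible with $y=\hat x_{O_C}$. For each pair, solve the polynomial problem in $x$ within $\delta$ by subroutine (a), rounding the new coordinates to $O(L)$ bits. Keep the best pair $(\hat u,\hat x_C)$. The junction tree property ensures that the variables of $C\setminus O_C$ were not fixed earlier.

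Let $(u^*,x^*)$ attain $(\mathcal T_Cg_C)(y)$. By \eqref{eq:invert}, $u^*$ maximizes $g_C(u)-\frac{\Lambda_C}2|x^*_{I_C}-u|^2$ over the whole space, so the gradient vanishes there. By \eqref{eq:taylor}, moving $u^*$ to the nearest grid point loses $O(\delta)$. Using \eqref{eq:invert} again, and $|\hat g_C-g_C|=O(M\delta)$, we get
\[
f_C(\hat x_C)+S_C(\hat x_{I_C})\ \ge\ f_C(\hat x_C)+g_C(\hat u)-\tfrac{\Lambda_C}2|\hat x_{I_C}-\hat u|^2\ \ge\ m_C(\hat x_{O_C})-O(M\delta).
\]
When we sum over $C$, all messages cancel except that of the root. Hence $f(\hat x)\ge\max f-O(M^2\delta)$, which is at least $\max f-\eps$ by the choice of $\delta$.

{\bf Running time.} Put $W=M^5B/\eps$, and ignore factors polynomial in $L$. Each node has $O(W^{d/r})$ cells, and the data structure for one cell is built in time $O(W^{s/2+\gamma/2})$. Each grid has $O(W^{s/2})$ points. Thus line~\ref{line:env} costs $O(W^{s/2+d/r})$ per child, and line~\ref{line:back} costs the same per node. The remaining factor $W^{\gamma/2}$ absorbs the powers of $L$. \qed

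\section{Derivation of the lower bounds}

Both reductions penalize the squares of polynomial {\em residuals}, each involving at most three variables. Encoding Subset Sum through partial sums is a familiar way to prove NP-hardness at bounded width (e.g., \cite{BM}). Here the encoding has to use nearly $\frac12\log_2(1/\eps)$ bits of every shared variable.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}\label{app:seth}

Abboud {\em et al.}~\cite{ABHS} proved that, under SETH, Subset Sum with $n$ positive integers and target $t$ cannot be solved in time $t^{1-\gamma'}\poly(n)$ for any $\gamma'>0$. We may assume that all items are at most $t$, and that $\gamma<s/2$.

{\bf Splitting into digits.} Let $N=\lfloor t^{1/s}\rfloor+1$, and let $a_i\in\{0,\dots,N-1\}^s$ list the base-$N$ digits of item $i$. A set $U$ of items is a solution exactly when $v=\sum_{i\in U}a_i$ satisfies $\sum_jv_jN^{j-1}=t$. At most $(n+1)^s$ vectors $v\in\{0,\dots,nN\}^s$ satisfy this equation, since each coordinate is determined modulo $N$ by the earlier ones. We try each such $v$ and each cardinality $k\le n$.

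With $K=2nN$, put
\[
c_i=\frac{a_i+K\mathbf 1}{2nK}\in\Big[\frac1{2n},\frac1n\Big]^s,\qquad \tau=\frac{v+kK\mathbf 1}{2nK}.
\]
Since $K>nN$, we have $\sum_{i\in U}c_i=\tau$ exactly when $|U|=k$ and $\sum_{i\in U}a_i=v$. Otherwise, some coordinate differs by at least $1/(4n^2N)$.

{\bf The instance.} Take registers $z_1,\dots,z_s$, initially zero. For each item $i$, perform these assignments in order:
\[
z_j\leftarrow z_j-\frac{c_{ij}}{c_{i1}}z_1\ \ (j\ge2),\qquad
z_1\leftarrow z_1+b_ic_{i1},\qquad
z_j\leftarrow z_j+\frac{c_{ij}}{c_{i1}}z_1\ \ (j\ge2).
\]
Here $b_i\in\{0,1\}$ is a free choice. The net effect is to add $b_ic_i$, and all values stay in $[-2,2]$.

Introduce a variable in $[-2,2]$ for each initial value and for the result of each assignment. Each assignment gives a node, consisting of the $s$ current variables and the new one. These nodes form a path with $M=n(2s-1)$, $d=s+1$ and overlap width at most $s$.

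The residual of an assignment to $z_j$, $j\ge2$, is the difference of its two sides. For an assignment to $z_1$ it is $\Delta(\Delta-c_{i1})$, where $\Delta$ is the new value minus the old one. We add the residuals $z_j$ at the start and $z_j-\tau_j$ at the end. Let $f_C$ be minus the sum of the squared residuals at $C$. After rescaling the variables to $[0,1]$, these are quartics with bounded coefficients.

{\bf Correctness.} If $\sum_{i\in U}c_i=\tau$ for some $U$, then $\max f=0$. Now suppose that $f(x)\ge-\eps$, so that all residuals are at most $\sqrt\eps$ in absolute value. One of $|\Delta|$ and $|\Delta-c_{i1}|$ is at least $1/(4n)$. Hence $|\Delta-b_ic_{i1}|\le4n\sqrt\eps$ for a bit $b_i$ that can be read from $x$.

During item $i$, register $j$ changes by $(c_{ij}/c_{i1})\Delta$, up to an error of $2\sqrt\eps$. This change is within $10n\sqrt\eps$ of $b_ic_{ij}$. Therefore $\|\sum_ib_ic_i-\tau\|_\infty\le12n^2\sqrt\eps$. For
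\[
\eps=(50n^4N)^{-2},
\]
this is less than $1/(4n^2N)$, so the bits $b_i$ solve the Subset Sum instance. An algorithm with running time $\poly(M)\eps^{-s/2+\gamma}$ would thus solve Subset Sum in time $\poly(n)N^{s-2\gamma}=\poly(n)\,t^{1-2\gamma/s}$, up to factors polynomial in $\log t$. This contradicts SETH. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

{\bf The instance.} Consider a formula with $n$ variables and $m=\poly(n)$ clauses of three literals each. Split the variables into $d$ blocks of $k=\lceil n/d\rceil$ bits. The root consists of one real variable $x_i$ per block.

For each occurrence of a literal, whose variable is at position $l^*$ of block $i$, create variables $p_0,\dots,p_{k-1},\zeta\in[0,1]$. Write $p_k=x_i$ and $\beta_l=2p_l-p_{l-1}$. The residuals of this {\em chain} are
\[
p_0,\qquad\beta_l(1-\beta_l)\quad(1\le l\le k),\qquad\zeta-\beta_{l^*}.
\]
For each clause, take the multilinear extension of its truth value in its three variables $\zeta$. Put $\xi=2^{-k}/(20m)$ and $\lambda=\xi^2/m$. Let $f$ be $\lambda$ times the sum of the clause terms, minus the sum of the squared residuals.

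{\bf The junction tree.} For each clause, place three pointers on the root variables of its three chains. Move the pointers one at a time along $p_k,p_{k-1},\dots,p_{l^*},\zeta$. Each move creates a node containing the current positions and the new one. These nodes form a path below the root, and the last of them contains the three variables $\zeta$.

Below the node for a move from $p_{l^*}$ to $\zeta$, attach the path $\{p_{l^*},\zeta,p_{l^*-1}\}$, $\{p_{l^*-1},p_{l^*-2}\}$, $\dots$, $\{p_1,p_0\}$. Every term of $f$ now lies in a node. Nodes other than the root have at most four variables, and adjacent nodes share at most three.

{\bf Correctness.} Let $\mathrm{OPT}\ge1$ be the largest number of simultaneously satisfiable clauses. Encoding an optimal assignment with all residuals zero shows that $\max f\ge\lambda\,\mathrm{OPT}$.

Take $\eps=\lambda/4$. An $\eps$-maximizer has $f\ge0$, so its residuals are at most $\sqrt{\lambda m}=\xi$ in absolute value. Each $\beta_l$ is then within $2\xi$ of a bit $b_l$, and
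\[
\Big|x_i-\sum_{l=1}^k2^{l-k-1}b_l\Big|\le3\xi .
\]
Since $6\xi<2^{-k}$, all chains of block $i$ give the same bits. We thus obtain one Boolean assignment.

Each $\zeta$ is within $3\xi$ of its bit, so each clause term is within $9\xi$ of its truth value. The clause terms sum to at least $\mathrm{OPT}-\frac14$, and $9m\xi<\frac12$. Hence the assignment is optimal. Since $1/\eps=4^k\poly(n)$, running time $\poly(M)\eps^{-d/2+\gamma}$ with $\gamma<d/2$ would solve Max-3-SAT in time $2^{(1-2\gamma/d)n}\poly(n)$. \qed

\section{Derivation of the regret trade-off}

In this section, we prove Theorem~\ref{thm:regret}. The functions
\[
e_\nu(x)=e^{-|x|^2/2\ell^2}\,\frac{(x/\ell)^\nu}{\sqrt{\nu!}},
\]
indexed by multi-indices $\nu$, form an orthonormal basis of the RKHS \cite{SHS}. They satisfy $\sum_\nu e_\nu(x)^2=1$. On the unit cube, the part of this sum with total degree above $K$ is at most $(d/\ell^2)^{K+1}/(K+1)!$. By the reproducing property, the $C^r$ norm is at most a constant times the RKHS norm, for each fixed $r$.

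{\bf Upper bound.} We combine Theorem~\ref{thm:main} with the polytope confidence sets of \cite{DHK} and the rare updates of \cite{APS}.

Truncate each basis at degree $K=O(\log MT)$. This gives a feature vector $\Phi(x)$ of dimension $p=O(M\log^dMT)$ and a vector $\theta$ such that
\[
|\Phi(x)|^2\le M,\qquad|\theta|^2\le M,\qquad|f(x)-\theta\cdot\Phi(x)|\le1/T .
\]
We carry out the computations with $O(\log MT)$ bits, which adds errors of the same order. Let $V_t=I+\sum_{i\le t}\Phi(x_i)\Phi(x_i)^\top$, and let $\hat\theta_t$ be the ridge estimate. For an exactly linear model, \cite[Theorem 2]{APS} states that with probability at least $1-1/T$,
\[
\|\hat\theta_t-\theta\|_{V_t}\le\sqrt{\log\det V_t+2\log T}+|\theta|\qquad\text{for all }t.
\]
Changing each observation by $O(1/T)$ changes the left side by $O(T^{-1/2})$. Also, $\log\det V_T\le p\log(1+MT)$. So with the same probability, $\|\hat\theta_t-\theta\|_{V_t}\le\beta$ for all $t\le T$, where $\beta=O(\sqrt{p\log MT})$.

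The learner updates at the start, and whenever $\det V_t$ has more than doubled since the last update. There are $O(p\log MT)$ updates. At an update with current values $V$ and $\hat\theta$, it forms the $2p$ vectors obtained by adding to $\hat\theta$ a column of $\pm\beta\sqrt p\,V^{-1/2}$. On the event above, their convex hull contains $\theta$.

Each such vector $\theta'$ defines an additive function $\theta'\cdot\Phi$ whose terms have $C^r$ norms $\poly(M,\log T)$. (If $|\hat\theta|>\sqrt M+\beta$, the event has failed, and the learner skips the update.) The learner maximizes each of these functions within $\eps=T^{-\alpha}$ by Theorem~\ref{thm:main}. It selects the best pair $(\theta',x)$ and plays $x$ until the next update.

Between updates, $V\preceq V_{t-1}$ and $\det V_{t-1}\le2\det V$, so $V_{t-1}\preceq2V$. On the event above, the regret of round $t$ is therefore at most
\[
\eps+(\theta'-\theta)\cdot\Phi(x_t)+O(1/T)\ \le\ \eps+2\sqrt{2p}\,\beta\,\|\Phi(x_t)\|_{V_{t-1}^{-1}}+O(1/T).
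\]
Since $z\le(1+M)\log(1+z)$ for $0\le z\le M$, we have $\sum_t\|\Phi(x_t)\|^2_{V_{t-1}^{-1}}\le(1+M)\log\det V_T$. The Cauchy--Schwarz inequality now gives $R_T\le T^{1-\alpha}+\poly(M,\log T)\sqrt T$. The failure event adds at most $2M$ to the expectation.

The total time is $\poly(M,\log T)\,\big(T+T^{\alpha(s/2+d/r+\gamma)}\big)$. As $r$ and $\gamma$ are arbitrary, $\kappa(\alpha)\le\max\{1,\alpha s/2\}$.

{\bf Lower bound.} Playing $T$ rounds takes time at least $T$, so $\kappa(\alpha)\ge1$. Suppose that some learner has time exponent $1\le\kappa<\alpha s/2$. Pick $\alpha'<\alpha$ with $\kappa/\alpha'<s/2$. The expected regret of the learner is at most $\poly(M)T^{1-\alpha'}$.

Take an instance $f$ and an accuracy $\eps$ from Section~\ref{app:seth}. Multiply each $f_C$ by $c_0e^{-|x_C|^2/2\ell^2}$, and call the sum $f'$. Each new term is a combination of boundedly many $e_\nu$ with bounded coefficients, so it lies in the unit ball for a small constant $c_0$. All terms are non-positive. Hence $f'$ and $f$ have the same zeros, and $f'\le c_1f$ for a constant $c_1>0$.

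Simulate the learner on $f'$ with $T=\poly(M)\eps^{-1/\alpha'}$, chosen so that $\mathbb ER_T/T\le c_1\eps/4$. If $\max f=0$, Markov's inequality shows that with probability at least $3/4$, some query satisfies $f'(x_t)\ge-c_1\eps$. It then satisfies $f(x_t)\ge-\eps$, and so encodes a solution of the Subset Sum instance. We decode and check every query.

The simulation takes time $\poly(M,\log(1/\eps))\,\eps^{-\kappa/\alpha'}$. Since $\kappa/\alpha'<s/2$, this contradicts SETH as in Section~\ref{app:seth}. \qed

\end{document}
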